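\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dR}{d_{\mathrm R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Exact Minimax Risk and Confidence Tubes for Streamlines of Incompressible Surface Flows}
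\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately do $n$ noisy velocity measurements at random locations on a compact surface determine the route of an integral curve? For a general twice differentiable field the error has order $n^{-2/5}$, and active sampling has been proposed to reach the parametric rate. We prove that for an incompressible flow, passive observations already give the minimax rate $\log n/\sqrt n$, at every H\"older smoothness $\nu>0$. We find the exact asymptotic constant and the next term of the minimax error. The leading term is the maximum of a logarithmically correlated field. The next term is half-normal and comes from the starting point alone. This yields simultaneous confidence tubes with explicit radii and uniformly asymptotically exact coverage. For compressible flows we obtain the minimax rate in terms of the size and smoothness of the divergence. The improvement does not extend to travel times or to dimension three or more. Finally, adaptive choice of locations gains exactly a factor of order $\log n$, and one additional batch placed on the pilot curve achieves this gain.
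\end{abstract}

\noindent\textbf{Keywords:} Divergence-free field; Integral curve; Logarithmically correlated field; Minimax risk; Simultaneous confidence tube.

\section{Introduction}\label{sec:intro}

Streamlines of winds and ocean currents show where a steady flow carries heat, debris or pollutants. They are reconstructed on a curved surface from scattered and noisy velocity measurements. These flows have a structure that a general vector field lacks: at large scales they nearly preserve area, possibly after weighting by a known factor such as the Coriolis parameter. We show that this conservation law changes the statistical difficulty of recovering a streamline.

The observations are tangent vectors
\begin{equation}\label{eq:model}
 Y_i=V(X_i)+\varepsilon_i\in T_{X_i}\M,
\end{equation}
and the target is the integral curve of $V$ from a given point. For this model in dimension $d$, Chang, Hu and Mostajeran (2026) obtain error $n^{-2/(d+3)}$ from random locations. They reach the parametric rate by placing a second batch in neighborhoods of a pilot curve, and they construct confidence tubes for both designs. Their examples include atmospheric and ocean routes on the sphere, but their theory does not use incompressibility. Since the locations in an existing archive cannot be moved, two questions arise.
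\begin{itemize}
\item Q1: If the flow preserves area, exactly or approximately, what is the smallest error in the route that passive observations allow, and is there a confidence tube of that width?
\item Q2: How much then remains to be gained by choosing the locations?
\end{itemize}

Integral curve regression begins with Koltchinskii, Sakhanenko and Cai (2007), and Sakhanenko (2011) proves minimax optimality of the rate for unrestricted fields. Arias-Castro and Qiao (2026) give confidence bands for density gradient lines. All these rates are slower than $n^{-1/2}$ by a power of $n$. Fitting a stream function is an old idea in oceanography (Bretherton, Davis and Fandry, 1976). Berlinghieri et al.\ (2023) use separate Gaussian priors for the two Helmholtz components of a current, and our two bandwidths follow the same principle. It is also known that derivative data improve estimation of a function (Hall and Yatchew, 2007), and that integrating noisy slopes on a planar grid amplifies the variance only logarithmically (Fried, 1977; Hudgin, 1977). To our knowledge, the minimax risk and error distribution of a streamline under incompressibility have not been determined.

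Exact constants for supremum loss in ordinary regression are due to Korostelev (1993) and Donoho (1994). There the least favorable perturbations live at a single scale, and the constant depends on the radius of the H\"older ball. Here all scales between the bandwidth and the size of the surface contribute, and the radius drops out. Our main probabilistic inputs are the theorem of Ding, Roy and Zeitouni (2017) on maxima of logarithmically correlated Gaussian fields and the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2017).

To answer Q1, we express the sideways displacement of a fitted curve through the flux of the fitted field across the true curve. For a general fitted field, this flux accumulates noise along the whole curve. For a divergence-free one, it is essentially the difference of two values of a stream function. This gives the rate $\log n/\sqrt n$ for every smoothness $\nu>0$. If the noise is Gaussian with covariance $\varsigma^2\Id$ and the design density is $p$, the local minimax risk is asymptotically
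\[
 \frac{\log n}{2(\nu+1)\sqrt{\pi n}}\,
 \max_{0\le t\le T}\frac{\varsigma(x_t)}{\sqrt{p(x_t)}\,|V(x_t)|}.
\]
We also find the random term of order $\sqrt{\log n/n}$, show that no estimator improves it, and use it to calibrate a tube without simulation. Lower bounds show that the result needs each of its three ingredients: small divergence, dimension two, and a loss that measures the route without its timing.

To answer Q2, we prove that no design fixed in advance removes the logarithm. A second batch does remove it, for every $\nu>0$ and with no measurements transverse to the pilot curve.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:passive} and~\ref{sec:active} answer Q1 and Q2, and Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendices~\ref{app:flux}--\ref{app:lower}.

\section{Model and geometry}\label{sec:model}

Let $\M$ be a known smooth Riemannian surface that is compact, connected, oriented and without boundary. Write $\rho$ for its distance and $J$ for rotation of tangent vectors through a right angle. The pairs in \eqref{eq:model} are independent and identically distributed, and $X_i$ has density $p$. Given $X_i$, the error is centered, has covariance $\Sigma(X_i)$, and is sub-Gaussian in every unit direction with a fixed parameter $\sigma$. The target solves
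\begin{equation}\label{eq:ode}
 \dot x_t=V(x_t),\qquad 0\le t\le T,
\end{equation}
from a given point $x_0$. Fix any margin $t_*>0$ and put $T'=T+t_*$ and $I=[-2t_*,T+2t_*]$.

H\"older norms refer to a fixed finite atlas. For integer $\nu$, the $C^\nu$ norm requires Lipschitz derivatives of order $\nu-1$. Fix positive constants $M_0,\bar\delta,c_{\rm nr}$ and exponents
\[
 \nu>0,\qquad \beta\ge\nu,\quad \beta>3/2,\qquad \nu_p\ge\nu,\quad \nu_p\nu>1 .
\]

\begin{assumption}\label{ass:design}
$\|p\|_{C^{\nu_p}}\le M_0$, $p\ge1/M_0$, $\|\Sigma\|_{C^1}\le M_0$ and $\Sigma\succeq\Id/M_0$.
\end{assumption}

\begin{assumption}\label{ass:field}
$\|V\|_{C^\nu}\le M_0$, and the distributional divergence satisfies $\|\dv V\|_{C^{\beta-1}}\le\delta$, where $0\le\delta\le\bar\delta$.
\end{assumption}

\begin{assumption}\label{ass:curve}
Equation \eqref{eq:ode} has a solution on $I$ with $\rho(x_s,x_t)\ge c_{\rm nr}|s-t|$ for $s,t\in I$.
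\end{assumption}

Let $\cP(\delta)$ be the class of laws satisfying these assumptions. Both $p$ and $\Sigma$ are unknown. The class $\cP(0)$ consists of incompressible flows and does not depend on $\beta$. Assumption~\ref{ass:curve} is the nonreturn condition of Chang, Hu and Mostajeran (2026), on a slightly longer interval. It implies $|V(x_t)|\ge c_{\rm nr}$. When $\nu<1$ the field need not be Lipschitz, but Lemma~\ref{lem:flux} shows that the solution is still unique. For planar Hamiltonian fields, such uniqueness is known from Bouchut and Desvillettes (2001).

We measure the error of a continuous curve $y$, defined on an interval starting at zero, by the \emph{route distance}
\begin{equation}\label{eq:route}
 \dR(y,x)=\inf_\theta\max_{0\le t\le T}\rho\bigl(y_{\theta(t)},x_t\bigr).
\end{equation}
The infimum is over continuous nondecreasing time changes with $\theta(0)=0$. Thus $\dR$ is the Fr\'echet distance from the target to the best initial segment of $y$. The estimate must follow the whole target in order, but may do so at a different speed. Taking $\theta(t)=t$ gives the larger loss $d_\infty(y,x)=\max_{t\le T}\rho(y_t,x_t)$.

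Lower bounds are proved near a \emph{reference law} $P_0\in\cP(0)$. It has a smooth field $V_0$, a smooth density, and Gaussian errors with covariance $\varsigma^2(x)\Id$ for a smooth $\varsigma$. We require $\|V_0\|_{C^\nu}<M_0$ and a nonreturn constant larger than $c_{\rm nr}$. We assume that the constants of the model admit such a law. For $e>0$, let $\mathcal U_e$ consist of the laws in $\cP(0)$ with the design and noise of $P_0$ and with $\|V-V_0\|_{C^\nu}\le e$.

\textit{Notation.} Put $a=\min(\nu,1)$, and let $\Phi$ be the standard normal distribution function. Positive constants $c,C$ may change from line to line. They depend on the fixed quantities above, and in lower bounds on $P_0$, but never on $n$ or $\delta$. Sample sizes are taken sufficiently large.

\section{Passive sampling for Q1}\label{sec:passive}

We estimate the rotational and gradient parts of the field at different bandwidths and integrate their sum. We first give the rate for all $\delta$, and then the exact error law for $\delta=0$.

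\subsection{Curve estimation}

Let $\Delta\le0$ be the Laplacian, $P_t=e^{t\Delta}$, and $G$ the inverse of $-\Delta$ on functions of mean zero, extended by zero on constants. The Hodge decomposition is
\begin{equation}\label{eq:hodge}
 V=J\nabla\psi+\nabla\phi+\sum_j\langle V,H_j\rangle_{L^2}H_j,
 \qquad \psi=G\dv(JV),\quad \phi=-G\dv V .
\end{equation}
Here $(H_j)$ is a finite orthonormal basis of the harmonic fields. These fields are smooth and divergence-free, and there are none on the sphere. Fix an integer $k$ with $2k-1>\beta$. Define the smoother $S_h=\Id-(\Id-P_{h^2})^k$, and let $G_h(x,y)$ be the kernel of $S_hG$. The local noise scale is
\[
 \tau(x)=\left(\frac{\tr\Sigma(x)}{4\pi p(x)}\right)^{1/2}.
\]

Use the first $n_0=\lceil n/\log n\rceil$ observations to form ordinary kernel estimates $\wt p$, $\wt V$ and $\wt\tau$, as specified in Appendix~\ref{app:rate}. For a test field $\xi$, estimate $\int\langle\xi,V\rangle$ by the usual one-step correction
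\begin{equation}\label{eq:lambda}
 \Lambda(\xi)=\int_\M\langle\xi,\wt V\rangle
 +\frac1{n-n_0}\sum_{i>n_0}\frac{\langle\xi(X_i),Y_i-\wt V(X_i)\rangle}{\wt p(X_i)} .
\end{equation}
Set
\[
 h=n^{-1/(2\nu+2)},\qquad b=(n\delta^2)^{-1/(2\beta+1)},\qquad L=\log(1/h),
\]
and define
\begin{equation}\label{eq:estimator}
\begin{gathered}
 \wh\psi(x)=\Lambda\bigl(J\nabla G_h(x,\cdot)\bigr),\qquad
 \wh\phi(x)=\Lambda\bigl(\nabla G_b(x,\cdot)\bigr),\\
 \wh V=J\nabla\wh\psi+\nabla\wh\phi+\sum_j\Lambda(H_j)H_j .
\end{gathered}
\end{equation}
If $n\delta^2<1$, put $\wh\phi=0$ instead, so that $\wh V$ is exactly divergence-free. Let $\wh x$ be the integral curve of the smooth field $\wh V$ from $x_0$ on $[0,T']$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Uniformly in $0\le\delta\le\bar\delta$,
\begin{equation}\label{eq:rate}
 \inf_{\wt x}\sup_{P\in\cP(\delta)}\E_P\,\dR(\wt x,x)
 \asymp\frac{\log n}{\sqrt n}+\delta^{1/(2\beta+1)}n^{-\beta/(2\beta+1)},
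\end{equation}
where the infimum is over all curve estimators. The estimator $\wh x$ attains this rate.
\end{theorem}

The smoothness $\nu$ of the field does not appear in \eqref{eq:rate}. Only the divergence produces a nonparametric rate. If $\beta=\nu$ and $\delta$ is a large constant, the divergence bound is no restriction, and the rate is $n^{-\nu/(2\nu+1)}$. At $\nu=2$ this is the familiar $n^{-2/5}$.

\begin{remark}
The field $\wh V$ does not depend on $x_0$. For $\delta=0$, the proof bounds the expected supremum of the route error over all starting points that satisfy Assumption~\ref{ass:curve} by $C\log n/\sqrt n$. A weighted conservation law $\dv(\mu V)=0$, with known smooth $\mu>0$, reduces to our setting on multiplying $Y_i$ by $\mu(X_i)$. This changes only the speed along each route.
\end{remark}

\subsection{Curve error and simultaneous inference}

Let $\delta=0$. The displacement of $\wh x$ from $x_t$ is approximately
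\[
 \frac{(\wh\psi-\psi)(x_t)-(\wh\psi-\psi)(x_0)}{|V(x_t)|}.
\]
The field $\sqrt n(\wh\psi-\psi)/\tau$ has variance close to $L$ and logarithmic correlations. Even on short arcs it attains both values $\pm\sqrt2L$, up to $O(\log L)$. Its value at $x_0$ has size $\sqrt L$ and therefore dominates the fluctuation of the maximum. This leads to the quantities
\begin{equation}\label{eq:width}
 w_n(y,z)=\frac{\sqrt2\,\tau(y)L+z\,\tau(x_0)\sqrt L}{\sqrt n\,|V(y)|},
 \qquad r_n(P,z)=\max_{0\le t\le T}w_n(x_t,z).
\end{equation}

\begin{theorem}[Exact minimax law]\label{thm:exact}
Fix $z>0$.
\begin{enumerate}
\item[(i)] Uniformly over $P\in\cP(0)$,
\[
 \PP_P\{\dR(\wh x,x)\le r_n(P,z)\}\longrightarrow2\Phi(z)-1 .
\]
\item[(ii)] For every reference law and every $e>0$,
\[
 \lim_{n\to\infty}\,\sup_{\wt x}\inf_{P\in\mathcal U_e}
 \PP_P\{\dR(\wt x,x)\le r_n(P,z)\}=2\Phi(z)-1 .
\]
\end{enumerate}
\end{theorem}

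Thus both terms in \eqref{eq:width} are optimal, even among estimators that know $p$, $\varsigma$ and $V_0$. The first term gives the exact risk. Put
\[
 \kappa(P)=\frac1{\nu+1}\max_{0\le t\le T}\frac1{|V(x_t)|}
 \left(\frac{\tr\Sigma(x_t)}{8\pi p(x_t)}\right)^{1/2}.
\]

\begin{corollary}\label{cor:constant}
Uniformly over $\cP(0)$, $\E_P\,\dR(\wh x,x)=\{\kappa(P)+o(1)\}\log n/\sqrt n$. For every reference law,
\[
 \lim_{e\downarrow0}\liminf_{n\to\infty}\frac{\sqrt n}{\log n}
 \inf_{\wt x}\sup_{P\in\mathcal U_e}\E_P\,\dR(\wt x,x)=\kappa(P_0),
\]
and the same holds with $\limsup$ in place of $\liminf$.
\end{corollary}

For a tube of level $1-\alpha\in(0,1)$, take $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and set
\begin{equation}\label{eq:tube}
 \wh w(y)=\frac{\sqrt2\,\wt\tau(y)L+z_\alpha\wt\tau(x_0)\sqrt L}{\sqrt n\,|\wh V(y)|},
 \qquad
 \mathcal T_n=\bigcup_{0\le u\le T'}\{y:\rho(y,\wh x_u)\le\wh w(\wh x_u)\}.
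\end{equation}
If $\wh V(x_0)=0$, take $\mathcal T_n=\M$.

\begin{theorem}[Simultaneous confidence tube]\label{thm:tube}
Uniformly over $P\in\cP(0)$,
\[
 \PP_P\{x_t\in\mathcal T_n\text{ for all }0\le t\le T\}\longrightarrow1-\alpha .
\]
\end{theorem}

Along the target, the largest radius of this tube is $r_n(P,z_\alpha)+o_\PP(n^{-1/2})$, which matches the bound in Theorem~\ref{thm:exact}(ii). The tube uses the same bandwidth as the optimal estimator, with no undersmoothing. If only a lower bound $\nu_0$ on the smoothness is available, with $\nu_p\nu_0>1$, the procedure can be run with $\nu_0$. Coverage remains exact, and the leading width grows by the constant factor $(\nu+1)/(\nu_0+1)$. In ordinary regression the same ignorance costs a power of $n$ (Low, 1997).

\subsection{Travel time and higher dimensions}

The next result marks the limits of the improvement. In part (ii), $\cP(0)$ and the reference law are defined as before, on a manifold of dimension $d$.

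\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(i)] On a surface, $\inf_{\wt x}\sup_{\cP(0)}\E\,d_\infty(\wt x,x)\ge cn^{-\nu/(2\nu+1)}$.
\item[(ii)] If $d\ge3$ and $\nu\ge1$, then $\inf_{\wt x}\sup_{\cP(0)}\E\,\dR(\wt x,x)\ge cn^{-\nu/(2\nu+d-1)}$.
\end{enumerate}
\end{theorem}

At $\nu=2$ both bounds equal the unrestricted rate $n^{-2/(d+3)}$. The reason is geometric. In dimension three, a thin vortex tube can push the curve sideways while the return flow passes around it. On a surface the cross-section of the curve is a line, and a line carries no nonzero divergence-free field of compact support.

\section{Active sampling for Q2}\label{sec:active}

Now let $\delta=0$ and allow a total of $N$ responses at chosen locations. Given the locations of a batch and all earlier data, the errors are independent, with the conditional laws of Section~\ref{sec:model}.

\subsection{The design}

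Use $n=\lfloor N/2\rfloor$ passive observations to compute $\wh V$ and $\wh x$. Draw $m=N-n$ independent times $U_i$ uniformly from $[0,T']$, and observe a response $Y_i'$ at each point $\wh x_{U_i}$. The flux of the true field across the pilot curve up to time $u$ is estimated by
\[
 \wh B(u)=\frac{T'}m\sum_{i=1}^m\mathbf 1\{U_i\le u\}\,\langle Y_i',J\wh V(\wh x_{U_i})\rangle .
\]
Use this formula at multiples of $T'/N$ and interpolate linearly. Dividing flux by speed gives the required sideways correction:
\begin{equation}\label{eq:active}
 \check x_u=\Exp_{\wh x_u}\left(\wh B(u)\frac{J\wh V(\wh x_u)}{|\wh V(\wh x_u)|^2}\right).
\end{equation}
If $\wh V(x_0)=0$, put $\check x=\wh x$.

\subsection{Convergence rate}

\begin{theorem}[The value of adaptive design]\label{thm:active}
Let $\nu>0$.
\begin{enumerate}
\item[(i)] The two-batch estimator satisfies $\sup_{\cP(0)}\E\,\dR(\check x,x)\le CN^{-1/2}$.
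\item[(ii)] For every sequential design and estimator, $\sup_{\cP(0)}\E\,\dR(\wt x,x)\ge cN^{-1/2}$.
\item[(iii)] If the locations are chosen before any response is seen, deterministically or at random, then every estimator satisfies $\sup_{\cP(0)}\E\,\dR(\wt x,x)\ge c\log N/\sqrt N$.
\end{enumerate}
\end{theorem}

For general fields, Chang, Hu and Mostajeran (2026) obtain the rate $N^{-1/2}$ in $d_\infty$ when $\nu>2$, by sampling along and across the pilot. For the route of an incompressible flow, part (i) needs neither that smoothness nor transverse measurements.

\section{Discussion}\label{sec:discussion}

For an incompressible surface flow, an archive of randomly located measurements determines a route almost as well as an experiment designed for that route. The same archive serves all starting points at once. Gains by a power of $n$ from active sampling must therefore be sought in travel times, in compressible flows and in higher dimensions.

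Several limitations remain. The tube neglects terms of order $\log\log n$ against $\sqrt{\log n}$, so its coverage can converge slowly, and we have not studied it numerically. The upper bounds allow anisotropic sub-Gaussian noise, but optimality of the constants is proved only for isotropic Gaussian noise. The estimator in Theorem~\ref{thm:rate} uses the bound $\delta$, and the tube requires $\delta=0$. Finally, successive measurements from one drifter are dependent, which our model excludes.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

Aubin, T. (1998). \emph{Some Nonlinear Problems in Riemannian Geometry}. Springer.

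Berlinghieri, R., Trippe, B., Burt, D., et al.\ (2023). Gaussian processes at the Helm(holtz): a more fluid model for ocean currents. \emph{Proc. ICML}.

Bouchut, F. and Desvillettes, L. (2001). On two-dimensional Hamiltonian transport equations with continuous coefficients. \emph{Differential Integral Equations} 14, 1015--1024.

Bretherton, F. P., Davis, R. E. and Fandry, C. B. (1976). A technique for objective analysis and design of oceanographic experiments applied to MODE-73. \emph{Deep-Sea Res.} 23, 559--582.

Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} 45, 3886--3928.

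Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 145--170.

Fried, D. L. (1977). Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements. \emph{J. Opt. Soc. Amer.} 67, 370--375.

Greiner, P. (1971). An asymptotic expansion for the heat equation. \emph{Arch. Rational Mech. Anal.} 41, 163--218.

Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. \emph{Ann. Statist.} 35, 300--323.

Hudgin, R. H. (1977). Wave-front reconstruction for compensated imaging. \emph{J. Opt. Soc. Amer.} 67, 375--378.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. \emph{Ann. Statist.} 35, 1576--1607.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38, 737--743.

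Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

Sakhanenko, L. (2011). Global rate optimality in a model for diffusion tensor imaging. \emph{Theory Probab. Appl.} 55, 77--90.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\endgroup

\appendix

\section{Flux and route displacement}\label{app:flux}

This appendix is deterministic. It replaces linearization of the differential equation by Stokes' theorem, so the only derivative of the field that enters is its divergence.

Let $V$ and $x$ satisfy Assumptions~\ref{ass:field} and~\ref{ass:curve}, and let $\epsilon>0$ be small. In a parallel frame along $x$, the unit normal $\mathbf n_t=J\dot x_t/|\dot x_t|$ has an $a$-H\"older angle. Mollifying that angle at scale $\epsilon$ gives a unit field $\bar{\mathbf n}$ with $|\bar{\mathbf n}-\mathbf n|\le C\epsilon^a$ and covariant derivative at most $C\epsilon^{a-1}$. Define the strip
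\[
 \cE(t,v)=\Exp_{x_t}(v\bar{\mathbf n}_t),\qquad t\in I,\quad |v|\le\epsilon .
\]
This map is continuously differentiable. By the Jacobi equation, after parallel transport to $x_t$,
\begin{equation}\label{eq:dE}
 \partial_t\cE=V(x_t)+O(\epsilon^a),\qquad \partial_v\cE=\mathbf n_t+O(\epsilon^a).
\end{equation}
It is an embedding, because
\begin{equation}\label{eq:strip}
 \rho\bigl(\cE(t,v),\cE(t',v')\bigr)\ge\max\{c|t-t'|,\,(1-C\epsilon^a)|v-v'|\}.
\end{equation}
Indeed, if $|t-t'|\ge4\epsilon/c_{\rm nr}$, the distance is at least $c_{\rm nr}|t-t'|-2\epsilon\ge c_{\rm nr}|t-t'|/2\ge2\epsilon$. Otherwise use normal coordinates at $x_t$. On the segment joining the two parameter points, the differential of $\cE$ is within $C\epsilon^a$ of the constant matrix with orthogonal columns $V(x_t)$ and $\mathbf n_t$, which gives \eqref{eq:strip}.

\begin{lemma}\label{lem:flux}
Let $W$ be a continuous field with continuous distributional divergence. Suppose $\|\dv W\|_\infty\le D_0$ and $\|W-V\|_\infty\le\epsilon^2$. Let $y$ be any integral curve of $W$ from $x_0$ on $[0,T']$, and put
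\[
 F(t)=\int_0^t\langle (W-V)(x_s),J\dot x_s\rangle\dd s .
\]
For small $\epsilon$, with constants that may depend on $D_0$, the following hold.
\begin{enumerate}
\item[(i)] The whole curve $y$ is a graph $y_{\theta(t)}=\cE(t,f(t))$ over an interval containing $[0,T]$, with $\theta(0)=0$, $|\theta'-1|+|f'|\le C\epsilon^a$ and $\max|f|\le C\max_I|F|$. If $\dv W=0$, then
\[
 f(t)=\{1+O(\epsilon^a)\}\,F(t)/|V(x_t)| .
\]
\item[(ii)] For $t\le T$, $(1-C\epsilon^a)|f(t)|\le\min_u\rho(x_t,y_u)\le|f(t)|$. Moreover,
\[
 \dR(y,x)=\{1+O(\epsilon^a)\}\max_{t\le T}|f(t)| .
\]
\item[(iii)] For a continuous curve $\wt x$, let $\cE(t,\wt f(t))$ be its first point on the fibre $\cE(\{t\}\times[-\epsilon,\epsilon])$, with $\wt f(t)=0$ if there is none. If $\dR(\wt x,y)\le\varrho\le\epsilon^2$, then $|\wt f(t)-f(t)|\le(1+C\epsilon^a)\varrho$ whenever $C\epsilon^a\le t\le T-C\epsilon^a$.
\end{enumerate}
\end{lemma}

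\begin{proof}
(i) By \eqref{eq:dE}, $W\circ\cE=\partial_t\cE+O(\epsilon^a)$. While $y$ stays in the strip, its coordinates therefore satisfy $\dot t=1+O(\epsilon^a)$ and $\dot v=O(\epsilon^a)$. So it is a graph with the stated derivative bounds.

Consider the one-form $\omega_W(\cdot)=\langle W,J\,\cdot\,\rangle$. It satisfies $d\omega_W=-(\dv W)\,\mathrm{vol}$ and vanishes along $y$. Its integral along $x$ up to time $t$ is $F(t)$, since $\langle V,JV\rangle=0$. Apply Stokes' theorem to the chain $(s,v)\mapsto\cE(s,vf(s))$ on $[0,t]\times[0,1]$. This is legitimate for continuous $\omega_W$ and $d\omega_W$, because the Hodge heat semigroup commutes with $d$ and approximates both uniformly. As $\omega_W(\partial_v\cE)=-|V(x_t)|+O(\epsilon^a)$, we obtain
\[
 \Bigl|F(t)-\{1+O(\epsilon^a)\}|V(x_t)|f(t)\Bigr|\le C\|\dv W\|_\infty\int_0^t|f(s)|\dd s .
\]
This gives the formula for $f$ when $\dv W=0$. In general, Gronwall's inequality gives $|f|\le C\max_I|F|\le C\epsilon^2$, so $y$ does not leave through the sides of the strip. At time $T'$ its first coordinate is $T'\{1+O(\epsilon^a)\}\in(T,T+2t_*)$, so it does not leave through the end either.

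(ii) From \eqref{eq:strip} and $|f'|\le C\epsilon^a$,
\begin{equation}\label{eq:graph}
 |v-f(t)|\le(1+C\epsilon^a)\,\rho\bigl(\cE(t,v),\cE(t',f(t'))\bigr).
\end{equation}
Taking $v=0$ gives the lower bounds. The time change $\theta$ gives the upper bounds.

(iii) Choose a time change that brings $\wt x$ within $\varrho'$ of $y$ on $[0,T]$, where $\varrho<\varrho'\le2\epsilon^2$. By \eqref{eq:strip}, this part of $y$ is at distance at least $c\epsilon$ from the boundary of the strip. The matched initial segment of $\wt x$ therefore lies in the strip. Its first coordinate moves continuously from at most $C\epsilon^2$ to at least $T-C\epsilon^a$. Hence the first visit to the fibre occurs in this segment, within $\varrho'$ of the graph. Apply \eqref{eq:graph} and let $\varrho'\downarrow\varrho$.
\end{proof}

Taking $W=V$ gives $f=0$, and then $\theta(t)=t$. So the solution of \eqref{eq:ode} is unique.

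\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Kernel estimates}

We use the following standard facts on a compact surface (Greiner, 1971; Aubin, 1998, Chapter~4). For bounded $t$, the heat kernel satisfies
\[
 |\nabla_x^i\nabla_y^jP_t(x,y)|\le C_{ij}\,t^{-1-(i+j)/2}e^{-c\rho^2/t},\qquad \rho=\rho(x,y).
\]
As $t\to\infty$ it converges to a constant exponentially fast, with all derivatives. For some $\rho_0>0$, the function $G(x,y)+(2\pi)^{-1}\log\rho$ and its gradient in $y$ are bounded on $0<\rho\le\rho_0$.

Let $g_t=\int_t^\infty\{P_s-1/\mathrm{vol}(\M)\}\dd s$ be the kernel of $P_tG$. For any bounded $h>0$,
\begin{align}
 |\nabla_x^i\nabla_y^jg_{h^2}|&\le C(\rho+h)^{-i-j}&&(i+j\ge1),\label{eq:k1}\\
 \nabla_yg_{h^2}&=-\frac{\nabla_y\rho}{2\pi\rho}+O(1+h^2\rho^{-3})&&(0<\rho\le\rho_0),\label{eq:k2}\\
 g_{h^2}&=-\frac1{2\pi}\log(\rho+h)+O(1).\label{eq:k3}
\end{align}
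Here \eqref{eq:k1} follows by integrating the heat kernel bound over $t\ge h^2$. Integrating it over $t\le h^2$ bounds $G-g_{h^2}$ and its gradient. This gives \eqref{eq:k2}, and \eqref{eq:k3} for $\rho\ge h$. The case $\rho<h$ of \eqref{eq:k3} then follows from \eqref{eq:k1}. The kernel $G_h$ is a fixed linear combination of $g_{h^2},\dots,g_{kh^2}$ with coefficients summing to one, so it obeys the same bounds.

\begin{lemma}\label{lem:bias}
For $h,b\le1$ and $i=0,1$,
\[
 \|\nabla^i(\psi-S_h\psi)\|_\infty\le Ch^{\nu+1-i},\qquad
 \|\nabla(\phi-S_b\phi)\|_\infty\le C\delta b^\beta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hodge},
\[
 \psi-S_h\psi=\int_{[0,h^2]^k}(-\Delta)^{k-1}P_{t_1+\dots+t_k}\dv(JV)\dd t .
\]
Mollify in charts at scale $\sqrt s$, with a kernel of high order. This gives $V=V_1+V_2$ with $\|V_1\|_\infty\le Cs^{\nu/2}$ and $\|V_2\|_{C^{2k-1}}\le Cs^{(\nu-2k+1)/2}$. For $V_1$, put all derivatives on the heat kernel. For $V_2$, apply $\Delta^{k-1}\dv J$ to the field. In both cases,
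\[
 \|\nabla^i\Delta^{k-1}P_s\dv(JV_l)\|_\infty\le Cs^{(\nu+1-i)/2-k},\qquad l=1,2 .
\]
Integrating against $s^{k-1}\dd s$ over $(0,kh^2)$ proves the first bound. The same splitting of $\dv V\in C^{\beta-1}$ gives $\|\nabla\Delta^{k-1}P_s\dv V\|_\infty\le C\delta s^{\beta/2-k}$, which proves the second.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:rate}}\label{app:rate}

\emph{The pilot.} Kernel averages of the responses $1$, $Y_i$ and $|Y_i|^2$ estimate $p$, $pV$ and $p(|V|^2+\tr\Sigma)$. These functions have H\"older orders $\mu=\nu_p$, $\nu$ and $a$, respectively. Work in charts joined by a partition of unity, with smooth kernels of high order and bandwidths $(\log n/n_0)^{1/(2\mu+2)}$. Taylor's theorem, Bernstein's inequality and a union bound give the standard uniform errors $C(\log n/n_0)^{\mu/(2\mu+2)}$, with probability at least $1-C/n$.

Truncate $\wt p$ below at $1/M_0$. Define $\wt V$ and $\wt\tau$ by substitution, taking the positive part of the estimate of $\tr\Sigma$. The condition $\nu_p\nu>1$ is equivalent to $\nu_p/(2\nu_p+2)+\nu/(2\nu+2)>1/2$. So there is $c_0>0$ such that, with probability at least $1-C/n$, all three pilot errors are at most $n^{-c_0}$ and
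\[
 \|\wt p-p\|_\infty\|\wt V-V\|_\infty\le n^{-1/2-c_0}.
\]
In the rest of this appendix we condition on such a pilot.

\emph{The linear functional.} Let $\Xi_i(\xi)$ be the $i$th summand in \eqref{eq:lambda}, and put
\[
 \WW(\xi)=\frac{\sqrt n}{n-n_0}\sum_{i>n_0}\{\Xi_i(\xi)-\E\,\Xi_i(\xi)\}.
\]
The bias of $\Lambda(\xi)$ is $\int\langle\xi,V-\wt V\rangle(p/\wt p-1)$. Therefore
\begin{equation}\label{eq:expand}
 \Lambda(\xi)=\int\langle\xi,V\rangle+n^{-1/2}\WW(\xi)+O(n^{-1/2-c_0}\|\xi\|_1).
\end{equation}
Since $n/(n-n_0)=1+O(1/L)$,
\begin{equation}\label{eq:covW}
 \Cov\bigl(\WW(\xi),\WW(\xi')\bigr)=\int\frac{\langle\xi,\Sigma\xi'\rangle}p+O(L^{-1}\|\xi\|_2\|\xi'\|_2).
\end{equation}
The sub-Gaussian condition gives
\begin{equation}\label{eq:moments}
 \E|\Xi_i(\xi)|^j\le C^jj!\int|\xi|^j\le C^jj!\,\|\xi\|_2^2\|\xi\|_\infty^{j-2},\qquad j\ge2 .
\end{equation}
Bernstein's inequality then yields
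\begin{equation}\label{eq:bern}
 \PP\{|\WW(\xi)|>C\|\xi\|_2\sqrt u+Cn^{-1/2}\|\xi\|_\infty u\}\le2e^{-u}.
\end{equation}

\emph{Uniform bounds.} Put $\xi_x=J\nabla G_h(x,\cdot)$, $Z(x)=\WW(\xi_x)$ and $Z^b(x)=\WW(\nabla G_b(x,\cdot))$. Suppose first that $n\delta^2\ge1$. By \eqref{eq:k1},
\[
 \|\xi_x\|_1\le C,\qquad \|\xi_x\|_2^2\le CL,\qquad \|\xi_x\|_\infty\le C/h .
\]
For $i\ge1$, the $i$th derivative of $\xi_x$ in $x$ has $L^1$, $L^2$ and $L^\infty$ norms at most $CLh^{1-i}$, $Ch^{-i}$ and $Ch^{-i-1}$. The same bounds hold with $b$ for the kernel of $Z^b$. Both $\sqrt n\,h$ and $\sqrt n\,b$ exceed a positive power of $n$.

Apply \eqref{eq:bern} with $u=C\log n$ on a net of polynomial size. Interpolation from the net is harmless, because all derivatives involved are bounded by a power of $n$ when $\max_i|Y_i|\le n$. On an event $\Omega_n$ of probability at least $1-C/n$, we obtain
\begin{equation}\label{eq:sup}
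\begin{gathered}
 \|Z\|_\infty\le CL,\qquad \|\nabla Z\|_\infty\le C\sqrt L/h,\\
 \|\nabla^iZ^b\|_\infty\le C\sqrt L\,b^{-i}\quad(i=1,2),\qquad
 \sum_j|\WW(H_j)|\le C\sqrt L .
\end{gathered}
\end{equation}
Note that $n^{-1/2}=h^{\nu+1}$, $\delta b^\beta=(nb)^{-1/2}$ and $b\ge cn^{-1/(2\beta+1)}$. Lemma~\ref{lem:bias}, \eqref{eq:expand} and \eqref{eq:sup} now give $\|\wh V-V\|_\infty\le n^{-c}$ on $\Omega_n$. They also give
\[
 \|\dv\wh V\|_\infty\le\|S_b\dv V\|_\infty+CLn^{-1/2}b^{-2}\le C,
\]
since $\beta>3/2$. Thus Lemma~\ref{lem:flux} applies on $\Omega_n$ to $W=\wh V$, with $\epsilon$ a fixed negative power of $n$.

\emph{The flux.} The flux of $J\nabla(\wh\psi-\psi)$ across $x$ is the increment of $\wh\psi-\psi$. By Lemma~\ref{lem:bias} and \eqref{eq:expand},
\begin{equation}\label{eq:fluxexp}
 \sqrt n\,F(t)=Z(x_t)-Z(x_0)+\WW(\xi^t)+O\Bigl(1+b^{-1/2}+\sum_j|\WW(H_j)|\Bigr),
\end{equation}
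where $\xi^t(y)=\int_0^t\nabla_y\langle\nabla_xG_b(x_s,y),J\dot x_s\rangle\dd s$.

It remains to bound $\WW(\xi^t)$. By \eqref{eq:k1}, $|\xi^t(y)-\xi^s(y)|\le C\int_s^t\{\rho(x_u,y)+b\}^{-2}\dd u$ for $s<t$. If $u_y$ minimizes $\rho(x_u,y)$ over $I$, Assumption~\ref{ass:curve} gives $\rho(x_u,y)\ge c_{\rm nr}|u-u_y|/2$. Hence
\[
 \|\xi^t-\xi^s\|_\infty\le C\min(b^{-1},|t-s|b^{-2})\le C|t-s|^{1/2}b^{-3/2}.
\]
For $0<A\le B$ we have $A^{-2}B^{-2}\le A^{-5/2}B^{-3/2}$. Apply this to the smaller and the larger of $\rho(x_u,y)+b$ and $\rho(x_{u'},y)+b$, and integrate over $y$. This gives
\[
 \|\xi^t-\xi^s\|_2^2\le C\int_s^t\!\!\int_s^tb^{-1/2}(|u-u'|+b)^{-3/2}\dd u\dd u'\le C|t-s|/b .
\]
By \eqref{eq:bern}, the increments of $t\mapsto\WW(\xi^t)$ have subexponential norm at most $C(|t-s|/b)^{1/2}$. Dyadic chaining gives $\E\max_t|\WW(\xi^t)|\le Cb^{-1/2}$. Lemma~\ref{lem:flux}, \eqref{eq:sup} and \eqref{eq:fluxexp} therefore give
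\[
 \E\,\dR(\wh x,x)\le Cn^{-1/2}(L+b^{-1/2})+C/n ,
\]
which is the upper bound in \eqref{eq:rate}.

If $n\delta^2<1$, then $\|\nabla\phi\|_\infty\le C\delta\le Cn^{-1/2}$ and $\wh\phi=0$. The same argument, including \eqref{eq:fluxexp}, holds with all terms involving $b$ and $\xi^t$ removed. \qed

\subsection{Proofs of Theorems~\ref{thm:exact}(i) and~\ref{thm:tube}}

\begin{lemma}\label{lem:cov}
Uniformly in $x,x'\in\M$,
\[
 \Cov\left(\frac{Z(x)}{\tau(x)},\frac{Z(x')}{\tau(x')}\right)=\log\frac1{\rho(x,x')+h}+O(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:covW}, it suffices to evaluate $\int\langle\xi_x,\Sigma\xi_{x'}\rangle/p$ up to $O(1)$. Put $r=\rho(x,x')+h$ and $\rho=\rho(x,y)$. By \eqref{eq:k1},
\[
 |\xi_x(y)|\,|\xi_{x'}(y)|\le Cr^{-1}\{\rho(x,y)^{-1}+\rho(x',y)^{-1}\}.
\]
So the region $\rho\le2r$ contributes $O(1)$, and the lemma is immediate if $2r\ge\rho_0$.

Otherwise, on $\rho>2r$ we have $|\xi_x-\xi_{x'}|\le Cr\rho^{-2}$. Replacing $\xi_{x'}$ by $\xi_x$ there costs $O(1)$. The region $\rho>\rho_0$ also contributes $O(1)$. On the remaining annulus, \eqref{eq:k2} lets us replace $\xi_x$ by $-J\nabla_y\rho/(2\pi\rho)$ at cost $O(1)$. Since $\Sigma/p$ is Lipschitz, polar coordinates give
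\[
 \frac1{4\pi^2}\int_{2r}^{\rho_0}\left(\frac{\pi\tr\Sigma(x)}{p(x)}+O(\rho)\right)\frac{\dd\rho}\rho
 =\tau(x)^2\log\frac1r+O(1).
\]
Finally, $|\tau(x)-\tau(x')|\log(1/r)\le C$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $(\Gamma_1,\dots,\Gamma_K)$ be a centered Gaussian vector with
\[
 \Bigl|\Cov(\Gamma_i,\Gamma_j)-v_K-\log\frac K{1+|i-j|}\Bigr|\le C_1,
 \qquad 0\le v_K\le C_1\log\log K .
\]
Then $\PP\{\max_i\Gamma_i>\sqrt2\log K-2\log\log K\}\to1$ as $K\to\infty$, uniformly for fixed $C_1$.
\end{lemma}

\begin{proof}
Consider any sequence of centered Gaussian vectors whose covariances are within a fixed constant of $\log\{K/(1+|i-j|)\}$. It satisfies conditions (A.0) and (A.1) of Ding, Roy and Zeitouni (2017) in dimension one. Their Theorem~1.2 states that the maximum, centered at $\sqrt2\log K-\frac3{2\sqrt2}\log\log K$, is then tight.

The average of $\log\{K/(1+|i-j|)\}$ over $j$ is bounded uniformly in $i$. So this theorem applies to $\Gamma_i-\bar\Gamma$, where $\bar\Gamma$ is the average of the coordinates. The variance of $\bar\Gamma$ is $O(\log\log K)$, and $3/(2\sqrt2)<2$. This proves the claim along every sequence, and hence uniformly.
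\end{proof}

Now let $\delta=0$. All statements below are uniform over $\cP(0)$ and over good pilots.

\emph{The maximum from above.} Use Bernstein's inequality with the variance $L+O(1)$ from Lemma~\ref{lem:cov} and the moments \eqref{eq:moments}. For $u=\sqrt2L+2\log L$,
\[
 \PP\{|Z(x)|>u\tau(x)\}\le2\exp\left(-\frac{u^2}{2(L+C+Ch^\nu u)}\right)\le Ce^{-L}L^{-2\sqrt2}.
\]
Take a union bound over a time grid of spacing $h/L$, which has $O(Le^L)$ points. Interpolate using \eqref{eq:sup}. With probability tending to one,
\begin{equation}\label{eq:maxup}
 \max_{t\le T}|Z(x_t)|/\tau(x_t)\le\sqrt2L+3\log L .
\end{equation}

\emph{The maximum from below.} Let $A\subset[0,T]$ be a deterministic interval of length $L^{-1/a}$. Take $K=\lfloor L^{-1/a}/h\rfloor$ points $t_j\in A$ at spacing $h$. By Lemma~\ref{lem:cov} and Assumption~\ref{ass:curve}, the vector $(Z(x_{t_j})/\tau(x_{t_j}))_j$ has the covariance required in Lemma~\ref{lem:max}, with $v_K=a^{-1}\log L$.

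To pass to a Gaussian vector, we use Proposition~2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns $m$ independent centered vectors in $\R^K$ whose coordinates $X$ satisfy $\E X^2\ge1$, $\E|X|^3\le B$, $\E X^4\le B^2$ and $\E e^{|X|/B}\le2$, with $B\ge1$. It states that their normalized sum and the Gaussian vector with the same covariance give every rectangle the same probability, up to $C\{B^2\log^7(Km)/m\}^{1/6}$. By \eqref{eq:k1} and \eqref{eq:moments}, the conditions hold here with $B=C/h$. The error tends to zero because $nh^2$ is a positive power of $n$. Since $\log K=L-O(\log L)$, with probability tending to one,
\begin{equation}\label{eq:maxlow}
 \max_{t\in A}\bigl\{\pm Z(x_t)/\tau(x_t)\bigr\}\ge\sqrt2L-C\log L\quad\text{for both signs.}
\end{equation}

\emph{The error law.} By the Berry--Esseen theorem, $\zeta_n=Z(x_0)/\{\tau(x_0)\sqrt L\}$ is asymptotically standard normal. Lemma~\ref{lem:flux}(i) and \eqref{eq:fluxexp} give, uniformly in $t$,
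\[
 \sqrt n\,|V(x_t)|f(t)=Z(x_t)-Z(x_0)+O_\PP(1).
\]
Use \eqref{eq:maxup}, and \eqref{eq:maxlow} with the sign opposite to that of $Z(x_0)$. With $o_n=C\log L/\sqrt L\to0$ and probability tending to one,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
 |f(t)|&\le w_n(x_t,|\zeta_n|+o_n)&&\text{for all }t\le T,\\
 |f(t)|&\ge w_n(x_t,|\zeta_n|-o_n)&&\text{for some }t\in A .
\end{aligned}
\end{equation}
Choose $A$ to contain a maximizer of $w_n(x_t,z)$. Since $\tau(x_t)$ and $|V(x_t)|$ are $a$-H\"older, $w_n(x_t,z)=r_n(P,z)+O(n^{-1/2})$ on $A$. Also $\partial_zw_n\ge c\sqrt{L/n}$. By Lemma~\ref{lem:flux}(ii) and \eqref{eq:sandwich}, the events $\{\dR(\wh x,x)\le r_n(P,z)\}$ and $\{|\zeta_n|\le z\}$ differ by an event of vanishing probability. This proves Theorem~\ref{thm:exact}(i).

\emph{The tube.} On $\Omega_n$, all radii $\wh w(\wh x_u)$ and all $|f(t)|$ are at most $CL/\sqrt n$. Whenever $\rho(\wh x_u,x_t)\le CL/\sqrt n$, we have $\wh w(\wh x_u)=\{1+O(n^{-c})\}w_n(x_t,z_\alpha)$. By Lemma~\ref{lem:flux}(ii), the coverage event therefore lies between the two events
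\[
 \{|f(t)|\le(1\mp Cn^{-c})\,w_n(x_t,z_\alpha)\text{ for all }t\le T\}.
\]
By \eqref{eq:sandwich}, each has probability tending to $2\Phi(z_\alpha)-1=1-\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:active}(i)}

Condition on the first batch, on the event $\Omega_n$. The true flux across the pilot is $B(u)=\int_0^u\langle V,J\wh V\rangle(\wh x_s)\dd s$, and $\wh B$ is unbiased for it at the grid points. Symmetrize, order the $U_i$, and apply Doob's inequality. Since $B$ is Lipschitz, this gives $\E\|\wh B-B\|_\infty\le CN^{-1/2}$.

Apply Stokes' theorem to the closed form $\omega_V$ on the chain used in Lemma~\ref{lem:flux}. This form vanishes along $x$, so
\[
 B(\theta(t))=-\{1+O(\epsilon^a)\}|V(x_t)|f(t).
\]
The point $x_t$ is the exponential of $-f(t)\partial_v\cE$ at $\wh x_{\theta(t)}$, and there $\partial_v\cE=J\wh V/|\wh V|+O(\epsilon^a)$. Comparing with \eqref{eq:active},
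\[
 \rho(\check x_{\theta(t)},x_t)\le C\|\wh B-B\|_\infty+C\epsilon^a|f(t)| .
\]
The last term is at most $Cn^{-c}L/\sqrt n=o(N^{-1/2})$. The excluded events have probability $O(1/N)$, and $\M$ has finite diameter. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Throughout, the noise is that of the reference law, and $x$ is the curve of $V_0$. Write $x^V$ for the curve of a smooth field $V$. By Gronwall's inequality, $x^V$ and its velocity are within $C\|V-V_0\|_\infty$ of those of $x$ on $I$. The reference law satisfies the norm and nonreturn bounds strictly. These bounds therefore persist whenever $\|V-V_0\|_{C^\nu}$ is small.

\subsection{Proofs of Theorem~\ref{thm:exact}(ii) and Corollary~\ref{cor:constant}}

Part (i) of the theorem shows that the lower limit is at least $2\Phi(z)-1$. For the reverse inequality we construct a Gaussian prior whose posterior is logarithmically correlated with the same coefficient as $Z$.

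\emph{The prior.} Put $\ell=1/L$, $h_1=hL^2$ and $q=\varsigma/\sqrt p=\sqrt{2\pi}\,\tau$. Let $(\lambda_j,e_j)$, $j\le D$, be the eigenvalues of $-\Delta$ in $(0,n]$ and orthonormal eigenfunctions. Weyl's law gives $D\le Cn$. For $\vartheta\in\R^D$, define
\[
 b_j=e^{-h_1^2\lambda_j}-e^{-\ell^2\lambda_j},\qquad
 \varphi_\vartheta=q\sum_{j\le D}\vartheta_jb_j\lambda_j^{-1/2}e_j,\qquad
 V_\vartheta=V_0+n^{-1/2}J\nabla\varphi_\vartheta .
\]
Each $V_\vartheta$ is divergence-free. Give $\vartheta$ the prior $N(0,L\,\Id)$, and let $\gamma\sim N(0,\Id)$.

The covariance kernel of $\varphi_\gamma/q$ is $g_{2h_1^2}-2g_{h_1^2+\ell^2}+g_{2\ell^2}$, apart from the terms with $\lambda_j>n$. These terms and their derivatives sum to less than any power of $1/n$. Indeed, $nh_1^2\ge n^c$, and derivatives of eigenfunctions grow polynomially in $\lambda_j$. By \eqref{eq:k3},
\begin{equation}\label{eq:priorcov}
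 \Cov\left(\frac{\varphi_\gamma(y)}{\tau(y)},\frac{\varphi_\gamma(y')}{\tau(y')}\right)
 =\log\frac{\rho(y,y')+\ell}{\rho(y,y')+h_1}+O(1).
\end{equation}
By \eqref{eq:k1},
\begin{equation}\label{eq:priorder}
 \E|\nabla^i\varphi_\gamma(y)|^2\le Ch_1^{-2i},\qquad i\ge1 .
\end{equation}
Take a Gaussian union bound on a net of polynomial size. With prior probability tending to one, $\|\varphi_\vartheta\|_\infty\le CL^{3/2}$ and $\|\nabla^i\varphi_\vartheta\|_\infty\le CLh_1^{-i}$ for $1\le i\le\lceil\nu\rceil+1$. Call such $\vartheta$ good. For good $\vartheta$, interpolation gives
\[
 \|V_\vartheta-V_0\|_{C^\nu}\le Cn^{-1/2}Lh_1^{-\nu-1}\le C/L,
 \qquad \|V_\vartheta-V_0\|_\infty\le h^\nu .
\]
The corresponding law $P_\vartheta$ then belongs to $\mathcal U_e$, and $r_n(P_\vartheta,z)=r_n(P_0,z)+o(n^{-1/2})$.

\emph{The posterior.} Given the locations, the model is linear and Gaussian in $\vartheta$. The posterior is Gaussian with precision $L^{-1}\Id+Q_n$, where
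\[
 \vartheta^\top Q_n\vartheta=\frac1n\sum_{i=1}^n\frac{|\nabla\varphi_\vartheta(X_i)|^2}{\varsigma^2(X_i)} .
\]
Put $u=\varphi_\vartheta/q$. Since $0\le b_j\le\min(1,\ell\sqrt{\lambda_j})$, we have $\|\nabla u\|_2\le|\vartheta|$ and $\|u\|_2\le\ell|\vartheta|$. Therefore
\[
 \vartheta^\top(\E Q_n)\vartheta=\|\nabla u+u\nabla\log q\|_2^2\le(1+C\ell)|\vartheta|^2 .
\]
By \eqref{eq:priorder}, each summand of $Q_n$ is positive semidefinite with trace at most $R=C/(nh_1^2)\le n^{-c}$. The centered summands thus have largest eigenvalue at most $R$, and the sum of their expected squares has norm at most $2R$. The matrix Bernstein inequality (Tropp, 2012, Theorem~1.4) gives
\[
 \PP\{\lambda_{\max}(Q_n-\E Q_n)\ge\ell\}\le D\exp\left(-\frac{\ell^2/2}{2R+R\ell/3}\right)\longrightarrow0 .
\]
So with probability tending to one, the posterior covariance is at least $s_n^2\Id$, where $s_n=1-C/L$.

\emph{Reduction to linear functionals.} Let $t^*$ maximize $w_n(x_t,z)$ under $P_0$. Choose an interval of length $\ell$ in $[\ell,T-\ell]$ whose points are within $2\ell$ of $t^*$. Let $A$ be a grid of $K=\lfloor\ell/h_1\rfloor$ points in it at spacing $h_1$. Define the linear functionals
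\[
 \Upsilon_t(\vartheta)=\frac{\varphi_\vartheta(x_t)-\varphi_\vartheta(x_0)}{|V_0(x_t)|},\qquad t\in A .
\]
Apply Lemma~\ref{lem:flux} with base field $V_0$, $W=V_\vartheta$ and $\epsilon^2=h^\nu$. For good $\vartheta$, the graph of $x^{V_\vartheta}$ satisfies $\sqrt nf(t)=\Upsilon_t(\vartheta)+o(1)$. The strip does not depend on $\vartheta$, so the function $\wt f$ associated with an estimator $\wt x$ is a statistic. Since $r_n\le h^\nu$, part (iii) of the lemma shows that $\dR(\wt x,x^{V_\vartheta})\le r_n(P_\vartheta,z)$ implies
\begin{equation}\label{eq:cube}
 \max_{t\in A}|\sqrt n\,\wt f(t)-\Upsilon_t(\vartheta)|\le\sqrt n\,r_n(P_0,z)+1 .
\end{equation}

When the posterior covariance is at least $s_n^2\Id$, a posterior draw is the sum of $s_n\gamma$ and an independent vector. Condition on the latter. Anderson's (1955) inequality says that translating a symmetric convex set cannot increase its probability under a centered Gaussian law. The posterior probability of \eqref{eq:cube} is therefore at most
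\begin{equation}\label{eq:anderson}
 \PP\Bigl\{s_n\max_{t\in A}|\Upsilon_t(\gamma)|\le\sqrt n\,r_n(P_0,z)+1\Bigr\}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:priorcov}, Lemma~\ref{lem:max} applies with $v_K=0$ to $\pm\varphi_\gamma(x_t)/\tau(x_t)$, $t\in A$. Here again $\log K=L-O(\log L)$. Also $\zeta=\varphi_\gamma(x_0)/\{\tau(x_0)\sqrt L\}$ is centered normal with variance tending to one. Choosing the sign opposite to that of $\zeta$, with probability tending to one,
\[
 s_n\max_{t\in A}|\Upsilon_t(\gamma)|\ge\sqrt n\,w_n(x_{t^*},|\zeta|)-C\log L .
\]
Thus \eqref{eq:anderson} is at most $\PP\{|\zeta|\le z+C\log L/\sqrt L\}+o(1)=2\Phi(z)-1+o(1)$. The prior average of the success probability obeys the same bound, uniformly over estimators. Good $\vartheta$ have prior probability tending to one and give laws in $\mathcal U_e$. This proves Theorem~\ref{thm:exact}(ii).

For Corollary~\ref{cor:constant}, note that $r_n(P,z)\sim\kappa(P)\log n/\sqrt n$ for every fixed $z$. Letting $z\downarrow0$ and $z\uparrow\infty$ in part (i) shows that $\sqrt n\,\dR(\wh x,x)/\log n-\kappa(P)\to0$ in probability, uniformly in $P$. This ratio is bounded outside an event of probability $O(1/n)$, and it is $O(\sqrt n)$ on that event. Hence the expectations converge. The minimax statement follows from part (ii) with $z\downarrow0$, and from continuity of $\kappa$ at $P_0$ as $e\downarrow0$. \qed

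\subsection{The remaining lower bounds}

Let the dimension be $d\ge2$. Near $x_{T/2}$, choose flow-box coordinates $(u,v)\in\R\times\R^{d-1}$, with $|u|<u_0<T/4$ and $|v|<v_0$, in which $V_0=\partial_u$. The volume density does not depend on $u$, because $\dv V_0=0$. After changing the coordinate $v_1$, we may assume that it equals one. By Assumption~\ref{ass:curve}, we may shrink the box so that $x$ meets it only along $v=0$.

Suppose $\|V-V_0\|_\infty$ is small. Then $x^V$ crosses each section $\{u=u',\ |v|\le v_0/2\}$ with $|u'|\le u_0/2$ once and transversally, and its other parts stay away from the section. As in Lemma~\ref{lem:flux}(iii), a curve within a small route distance $\varrho$ of $x^V$ first meets the section within $C\varrho$ of this crossing point. It is therefore enough to bound the error in estimating crossing points.

For any design, including a sequential one, the Kullback--Leibler divergence between the laws of two fields is at most $C\sum_i\E|(V-V')(X_i)|^2$. Le Cam's lemma gives risk at least $c\eta$ if two targets are $c\eta$ apart and this divergence is bounded (Tsybakov, 2009, Chapter~2).

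Let $\chi_0(v)$ be a smooth cutoff supported in $|v|<v_0$ and equal to one near zero. Let $\chi_1(u)\ge0$ be smooth, nonzero and supported in $(-u_0/2,0)$. Write $\nabla^\perp=(\partial_v,-\partial_u)$ when $d=2$, and let $c_1$ be a small constant.

\medskip\noindent\emph{Proof of the lower bound in Theorem~\ref{thm:rate}.}
The first term follows from Corollary~\ref{cor:constant}, since $\cP(0)\subset\cP(\delta)$. It dominates the second term if $n\delta^2<1$. Otherwise take $b$ as in Section~\ref{sec:passive}, put $\eta=c_1\delta b^\beta$, and set
\[
 V=V_0+\eta\,\chi_1(u)\chi_0(v/b)\,\partial_v .
\]
Then $\|V-V_0\|_{C^\nu}\le Cc_1$ and $\|\dv V\|_{C^{\beta-1}}\le C\eta b^{-\beta}\le\delta$. Since $\eta\le Cc_1b$, the curve stays where $\chi_0(v/b)=1$, and it crosses $u=0$ at $v=\eta\int\chi_1$. The Kullback--Leibler divergence is at most $Cn\eta^2b=Cc_1^2$. The risk is therefore at least $c\eta$, which is the second term in \eqref{eq:rate}. \qed

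\medskip\noindent\emph{Proof of Theorem~\ref{thm:limits}.}
Put $b=n^{-1/(2\nu+d-1)}$ and $\eta=c_1b^\nu$. For (i), take
\[
 V=V_0+\eta\nabla^\perp\{\chi_1(u)\,v\,\chi_0(v/b)\}.
\]
On the axis this field equals $(1+\eta\chi_1)\partial_u$. The route is unchanged, but $d_\infty(x^V,x)\ge c\eta$.

For (ii), let $Q=(\partial_{v_2}\Psi,-\partial_{v_1}\Psi,0,\dots,0)$ with $\Psi=v_2\chi_0(v)$. This field on $\R^{d-1}$ is divergence-free, has compact support, and equals $\partial_{v_1}$ near zero. Take $V=V_0+\eta\chi_1(u)Q(v/b)$. Since $\nu\ge1$, we have $\eta\le c_1b$, and the crossing point at $u=0$ moves by $\eta\int\chi_1$.

In both cases $\dv V=0$ and $\|V-V_0\|_{C^\nu}\le Cc_1$. The Kullback--Leibler divergence is at most $Cn\eta^2b^{d-1}=Cc_1^2$, and Le Cam's lemma applies. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:active}(ii) and (iii).}
Let $\chi_2$ be smooth, supported in $(-u_0,u_0)$ and equal to one on $[0,u_0/2]$. Put
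\[
 V^\eta=V_0-\eta\nabla^\perp\{\chi_2(u)\chi_0(v)\}.
\]
For $0\le\eta\le\eta_0$, with $\eta_0$ a small constant, this field is admissible and its curve is $v=\eta\chi_2(u)$. Comparing $\eta=0$ with $\eta=N^{-1/2}$ proves (ii).

For (iii), put $h=N^{-1/(2\nu+2)}$ and $L=\log(1/h)$. Let $\chi_3:\R^2\to[0,1]$ be smooth, supported in the unit disc and equal to one on the disc of radius $1/2$. Define the logarithmic bump
\[
 \Theta(y)=\sum_{j:\ h\le2^{-j}\le\sqrt h}\chi_3(2^jy).
\]
It is supported in $|y|\le\sqrt h$ and equals its maximum $\Theta(0)\asymp L$ on $|y|\le h/2$. For $i\ge1$ it satisfies $|\nabla^i\Theta(y)|\le C(|y|+h)^{-i}$. In particular, $\int|\nabla\Theta|^2\le CL$.

Let $K=\lfloor u_0/(12\sqrt h)\rfloor$. For $(u_*,\eta)\in[0,3\sqrt h]\times[0,\eta_0]$ and $1\le j\le K$, set $u_j=u_*+3j\sqrt h$ and
\[
 V_j=V^\eta+c_1N^{-1/2}\nabla^\perp\Theta\bigl(\,\cdot-(u_j,\eta)\bigr).
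\]
The added field has $C^\nu$ norm at most $Cc_1$, so $V_j$ is admissible. For $0\le u\le u_0/2$, the curve of $V_j$ satisfies
\[
 v+c_1N^{-1/2}\Theta(u-u_j,v-\eta)=\eta .
\]
Since $L/\sqrt N=o(h)$, it crosses $u=u_j$ at $v=\eta-c_1N^{-1/2}\Theta(0)$. It crosses every other section $u=u_{j'}$ at $v=\eta$. A curve with route error below $cL/\sqrt N$ therefore identifies $j$.

If $j$ and $(u_*,\eta)$ are drawn uniformly, the center $(u_j,\eta)$ has a bounded density. The locations do not depend on the field. The mean Kullback--Leibler divergence from the law of $V_j$ to that of $V^\eta$ is therefore at most
\[
 Cc_1^2N^{-1}\sum_{i=1}^N\int|\nabla\Theta|^2\le Cc_1^2L .
\]
Fix $(u_*,\eta)$ for which the average over $j$ obeys this bound. As $\log K\sim L/2$, this average is below $\frac14\log K$ when $c_1$ is small. By Fano's inequality, every test misidentifies $j$ with average probability at least $1/2$. This proves (iii). \qed

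\end{document}
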